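# Limit Laws for Arrays of Mixing Random Fields without Linear Variance Growth: A Transition between Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Central limit theorems for arrays of mixing random fields usually require the variance of the sum to grow in proportion to the sample size $N$. We ask which limit laws can occur if this variance is only large relative to the scale of a single summand. Under a weighted summability condition on the covariances and a mixing condition, the answer depends on the dimension $d$. For $d\le2$, the limits are exactly the infinitely divisible laws with mean zero and variance at most one. For $d\ge3$, every law with mean zero and variance at most one occurs. This is so even for bounded fields on cubes whose α-mixing coefficients, over sets of any size, decay like $\exp(-r^\gamma)$, for any fixed $0<\gamma<(d-2)/2$. Under the same two conditions, infinite divisibility is restored for $d\ge 3$ if the scaled variance is of larger order than $N^{1-2/d}$, and this exponent is sharp.

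## 1 Introduction

Jenish and Prucha (2009), henceforth JP, give a central limit theorem (CLT) for nonstationary arrays of mixing random fields on arbitrary finite regions $D_n$ of an irregular lattice in $\mathbb R^d$. Besides moment and mixing conditions, they maintain in their Assumption 5 that
$$\liminf_{n\to\infty}\ \sigma_n^2/(M_n^2|D_n|)>0,\tag{1}$$
where $\sigma_n^2$ is the variance of the sum and $M_n$ is the largest scale of a summand. They interpret (1) as an asymptotic negligibility condition. Negligibility itself, however, only calls for
$$\sigma_n/M_n\to\infty.\tag{2}$$
The difference matters when neighboring observations nearly cancel. Net flows between locations are an example, since their sum over a closed region vanishes.

For independent negligible summands, Khinchin's theorem states that all limit laws are infinitely divisible. One might expect the same of any weakly dependent field, on the grounds that the sample region can be cut into many nearly independent pieces. This paper shows that the expectation is correct in the plane and false in space. Under the covariance and mixing conditions of Section 3, we obtain the following results.

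(i) For $d\le2$, condition (2) implies that every limit law is infinitely divisible. In the plane, all such laws with mean zero and variance at most one arise from bounded fields that satisfy JP's φ-mixing conditions at any prescribed positive rate.

(ii) For $d\ge3$, every law with mean zero and variance at most one arises from bounded fields that satisfy (2) and are α-mixing at a stretched exponential rate. For instance, the normalized sum can converge to a fair coin toss.

(iii) For $d\ge3$, the boundary between the two types of behavior lies at $\sigma_n^2/M_n^2\asymp|D_n|^{1-2/d}$.

Infinitely divisible limits for mixing sequences go back to Philipp (1969); see also Samur (1984) and Bradley and Jurek (2014). On the line, Lindeberg's condition yields a CLT without variance restrictions for φ-mixing arrays (Utev, 1990) and for $m$-dependent arrays (Janson, 2021). For random fields, Bradley and Tone (2017) prove a Lindeberg CLT under a maximal correlation condition. That condition makes $\sigma_n^2$ comparable to the sum of the individual variances, and so excludes the cancellation studied here. We know of no earlier result in which the class of limit laws of mixing arrays changes between $d=2$ and $d=3$.

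Section 2 fixes notation. Section 3 treats infinitely divisible limits, Section 4 treats arbitrary limits, and Section 5 concludes. The proofs are in the appendices.

## 2 Notation and Weak Dependence Concepts

Let $|\cdot|$ be the maximum norm on $\mathbb R^d$ and $\rho$ the associated distance. For a finite set $U$, $|U|$ is its cardinality.

**Assumption 1.** The sets $D_n$ are finite subsets of a lattice $D\subset\mathbb R^d$ whose distinct points are at distance at least one.

A ball of radius $r\ge1$ then contains at most $(3r)^d$ sites. Let $\{Z_{i,n};\,i\in D_n,\,n\in\mathbb N\}$ be real, square integrable and of mean zero. Put $S_n=\sum_{i\in D_n}Z_{i,n}$ and $\sigma_n^2=\operatorname{Var}S_n$.

**Definition 1.** For $k,l\le\infty$, let
$$\bar\alpha_{k,l}(r)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \bar\phi_{k,l}(r)=\sup|P(A\mid B)-P(A)|.$$
The suprema run over all $n$, all $U,V\subset D_n$ with $|U|\le k$, $|V|\le l$ and $\rho(U,V)\ge r$, and all $A\in\sigma(Z_{i,n};i\in U)$ and $B\in\sigma(Z_{i,n};i\in V)$ with $P(B)>0$.

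These are JP's coefficients. Let $\mathcal P$ be the set of laws on $\mathbb R$ with mean zero and variance at most one, and let $\mathcal I\subset\mathcal P$ consist of its infinitely divisible members. By uniform integrability and Fatou's lemma, every weak limit of $S_n/\sigma_n$ lies in $\mathcal P$.

## 3 Infinitely Divisible Limits

Let $s=\min(d,2)$, and let $M_n>0$ be scaling constants. For uniformly bounded fields we take $M_n=1$.

**Assumption 2 (Covariances).**
$$\sup_n\sup_{i\in D_n}M_n^{-2}\sum_{j\in D_n}(1+\rho(i,j))^s\,|\operatorname{Cov}(Z_{i,n},Z_{j,n})|<\infty.$$

**Assumption 3 (Mixing).** For every $K<\infty$, $\ \bar\alpha_{Kr^d,\infty}(r)\to0$ as $r\to\infty$.

**Assumption 4 (Variance).** $\sigma_n^2/(M_n^2|D_n|^{1-s/d})\to\infty$.

**Theorem 1.** *Under Assumptions 1–4, every subsequential weak limit of $S_n/\sigma_n$ belongs to $\mathcal I$.*

For $d\le2$, Assumption 4 is just the negligibility condition (2). The shape of the sample regions is unrestricted.

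Assumptions 2 and 3 are not among JP's conditions, but they follow from familiar ones. If $Z_{i,n}/M_n$ is bounded in $L_{2+\delta}$, Davydov's covariance inequality shows that Assumption 2 holds whenever
$$\sum_r r^{d+s-1}\bar\alpha_{1,1}(r)^{\delta/(2+\delta)}<\infty.$$
Assumption 3 holds if $\bar\alpha_{k,\infty}(r)\le k\,a(r)$ with $a(r)=o(r^{-d})$.

The conclusion of Theorem 1 cannot be narrowed in the plane by assuming bounded variables and fast φ-mixing.

**Theorem 2.** *Let $a(r)$ be positive and nonincreasing, and let $\mu\in\mathcal I$. There is a zero-mean array on rectangles in $\mathbb Z^2$ such that $|Z_{i,n}|\le1$, $\sigma_n\to\infty$,*
$$\bar\phi_{k,\infty}(r)\le k\,a(r)\quad\text{for all }k\ge1,\ r\ge2,$$
*and $S_n/\sigma_n\Rightarrow\mu$.*

These arrays satisfy Lindeberg's condition trivially. Thus Utev's (1990) theorem, which uses the classical past–future φ-coefficient on the line, has no planar counterpart under JP's φ-mixing conditions.

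The proof of Theorem 1 cuts the region with Lipschitz functions instead of indicators. A cut at scale $r$ creates variance of order $r^{d-s}$, which is bounded precisely when $d\le2$. The variance identity behind this is a discrete form of the IMS localization formula (Cycon et al., 1987). Similar cutoffs appear in the Mermin–Wagner argument and in the rigidity theory of Ghosh and Peres (2017). We place the cuts by means of a concentration function, as in Lions (1984).

## 4 Arbitrary Limits

**Theorem 3.** *Let $d\ge3$, $0<\gamma<(d-2)/2$ and $\mu\in\mathcal P$. There is a zero-mean array on an increasing sequence of cubes in $\mathbb Z^d$ such that $|Z_{i,n}|\le1$, $\sigma_n\to\infty$,*
$$\bar\alpha_{\infty,\infty}(r)\le\exp(-r^\gamma)\quad\text{for all }r\ge2,$$
*and $S_n/\sigma_n\Rightarrow\mu$.*

These arrays satisfy Assumptions 1–3. They also satisfy every hypothesis of JP's CLT for α-mixing fields except (1). The theorems combine into the following classification.

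**Corollary 1.** *Among arrays satisfying Assumptions 1–3 and condition (2), the set of possible limit laws of $S_n/\sigma_n$ is $\mathcal I$ if $d\le2$, and $\mathcal P$ if $d\ge3$.*

The idea behind Theorem 3 is as follows. A dense set of laws have convolution roots of every order, provided that the roots may be signed measures. These are the quasi-infinitely divisible laws of Lindner, Pan and Sato (2018). We place formally independent copies of such a root in widely separated blocks, and then add Gaussian flows along the lattice edges. The flows leave the sum unchanged. The main step, Lemma C.2, shows that after a small modification of the root they also make the joint measure nonnegative. The result is a true random field with the factorization properties of the formal one.

The flows can do this because a large block has large capacity when $d\ge3$. A related dimension effect, in which Gaussian noise hides a missing lattice point, was found by Peres and Sly (2014).

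The last result shows that the exponent in Assumption 4 is sharp.

**Proposition 1.** *Let $d\ge3$, $D_n=\{1,\dots,n\}^d$ and $\mu\in\mathcal P$. Let $v_n>0$ satisfy $v_n\to\infty$ and $v_n=o(|D_n|^{1-2/d})$. There is a uniformly bounded zero-mean array satisfying Assumption 2 such that $\bar\alpha_{\infty,\infty}(r)\to0$, $\sigma_n^2=v_n$ and $S_n/\sigma_n\Rightarrow\mu$.*

## 5 Concluding Remarks

The variance condition (1) does much more than make single summands negligible. If it is weakened to (2), Assumptions 1–3 still force infinite divisibility in one and two dimensions. In higher dimensions they restrict only the mean and variance of the limit.

We have not treated the boundary case $\sigma_n^2\asymp M_n^2|D_n|^{1-2/d}$ for $d\ge3$. We also do not know whether Theorem 3 extends to all mixing rates or to φ-mixing. All our examples are nonstationary arrays.

## A Appendix: Inequalities on Lattice Cubes

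Orient the nearest-neighbor edges of a cube $\Lambda\subset\mathbb Z^d$. For a function $f$ on these edges, let $(\operatorname{div}f)_i$ be the outflow minus the inflow at $i$. Then $\sum_i(\operatorname{div}f)_i=0$.

For $t\in\mathbb R^\Lambda$, let $t_Q$ be its average over $Q\subset\Lambda$. Let $\mathcal E_Q(t)$ be the sum of $(t_i-t_{i'})^2$ over the edges in $Q$, and put $\mathcal E=\mathcal E_\Lambda$. The discrete Poincaré inequality for a cube $Q$ of side $r$ is
$$\sum_{i\in Q}(t_i-t_Q)^2\le r^2\mathcal E_Q(t).\tag{A.1}$$

**Lemma A.1.** *Let $d\ge3$, and let $k$ and $R'\le R$ be powers of two. Split $\Lambda=\{1,\dots,k^3R\}^d$ into $m=k^d$ cells of side $k^2R$. Let $Q_j$ be any dyadic cube of side $R'$ in the $j$-th cell. Then, for a constant $C_d$ depending only on $d$,*
$$\sum_{j=1}^m(t_{Q_j}-t_\Lambda)^2\le C_d(R')^{2-d}\mathcal E(t).$$

**Proof.** If $Q'$ is a dyadic child of a cube $Q$ of side $r$, (A.1) gives
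$$|t_{Q'}-t_Q|\le2^{d/2}r^{1-d/2}\mathcal E_Q(t)^{1/2}.$$
Sum this along the dyadic chain from $Q_j$ to its cell $P_j$. The geometric series converges because $d\ge3$, and so $(t_{Q_j}-t_{P_j})^2\le C(R')^{2-d}\mathcal E_{P_j}(t)$. Moreover, (A.1) on $\Lambda$ gives
$$\sum_j(t_{P_j}-t_\Lambda)^2\le(k^2R)^{-d}(k^3R)^2\mathcal E(t)\le R^{2-d}\mathcal E(t).$$
The two bounds imply the claim. ∎

## B Appendix: Proofs for Section 3

### Proof of Theorem 1

Take $M_n=1$, and pass to a subsequence along which $S_n/\sigma_n\Rightarrow\mu$. We pass to further subsequences without changing notation. Note that $\sigma_n\to\infty$.

**1. Localization of the variance.** Let $C_{ij}=\operatorname{Cov}(Z_{i,n},Z_{j,n})$. For $f:\mathbb R^d\to\mathbb R$, define
$$S_n(f)=\sigma_n^{-1}\sum_if(i)Z_{i,n},\qquad L_n(f)=\sigma_n^{-2}\sum_{i,j}f(i)C_{ij},$$
$$E_n(f)=\sigma_n^{-2}\sum_{i,j}|C_{ij}|\,(f(i)-f(j))^2.$$
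Then $L_n(1)=1$. Expanding $(f(i)-f(j))^2$ shows that
$$|\operatorname{Var}S_n(f)-L_n(f^2)|\le E_n(f)/2.\tag{B.1}$$

Call a uniformly bounded sequence $f=(f_n)$ *flat* if $E_n(f_n)\to0$. We suppress the index $n$ on such sequences. Sums, products and Lipschitz functions of flat sequences are flat.

If $f\ge0$ is flat, apply (B.1) to $\sqrt{f+\varepsilon}$ and let $\varepsilon\downarrow0$. This gives $\liminf L_n(f)\ge0$. Hence $L_n$ is monotone on flat sequences, up to $o(1)$. In particular,
$$\operatorname{Var}S_n(f)\le L_n(f)+o(1)\quad\text{for flat }f\text{ with }0\le f\le1.\tag{B.2}$$

**2. Cutoffs are flat.** Fix $K$, and let $r=r_n\ge1$ be arbitrary. Suppose that $0\le f\le1$, that $f$ is $(K/r)$-Lipschitz, and that $f$ vanishes outside a ball of radius $3r$. Since $s\le2$, we have $(f(i)-f(j))^2\le(K\rho(i,j)/r)^s$. Assumptions 1, 2 and 4 then give
$$E_n(f)\le C\sigma_n^{-2}\min(|D_n|,r^d)\,r^{-s}\le C\sigma_n^{-2}|D_n|^{1-s/d}\to0.$$

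**3. Splitting off a small piece.** Fix $\delta\in(0,1)$. Let $w$ be flat, with $0\le w\le1$ and $\lim L_n(w)>\delta$. We claim that, along a subsequence, $w=f+e+w'$ with flat nonnegative terms such that
$$\delta\le\lim L_n(f)\le3^d\delta,\qquad\lim L_n(e)\le\delta^2,$$
and such that the α-coefficient between the sites where $f>0$ and the sites where $w'>0$ tends to zero.

Put
$$\psi_{z,r}(x)=\min\{1,(2-|x-z|/r)_+\},\qquad H_n(r)=\max_{z\in\mathbb R^d}L_n(w\psi_{z,r}).$$
The function $H_n$ is continuous on $[1,\infty)$ and satisfies $H_n(r)\le Cr^d/\sigma_n^2$. It is at least $L_n(w)$ when $r$ is large. Thus, for large $n$, there are $r=r_n\to\infty$ and $z=z_n$ with
$$H_n(r)=L_n(w\psi_{z,r})=\delta.$$
The ball of radius $3r$ about $z$ is covered by $3^d$ balls of radius $r$. By monotonicity, any flat $g$ with $0\le g\le1$ that vanishes outside this ball satisfies
$$\limsup L_n(wg)\le3^d\delta.\tag{B.3}$$

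Fix an integer $k\ge3^d/\delta$. For $0\le l<k$, let $t_l(x)=3k(|x-z|/r-2)-3l$, and define
$$g_l=\min\{1,(1-t_l)_+\},\qquad g_l'=\min\{1,(t_l-2)_+\},\qquad e_l=1-g_l-g_l'.$$
These sequences are flat by Step 2. The $e_l$ are nonzero on disjoint shells inside the ball of radius $3r$. Apply (B.3) to their sum. Along a subsequence, some $l$ then has $\lim L_n(we_l)\le\delta^2$.

Set $f=wg_l$, $e=we_l$ and $w'=wg_l'$. The bounds on $L_n(f)$ follow from $g_l\ge\psi_{z,r}$ and (B.3). There are at most $(9r)^d$ sites with $f>0$, and they lie at distance at least $r/(3k)$ from those with $w'>0$. Assumption 3 completes the proof of the claim.

**4. Conclusion.** Start from $w=1$, and apply Step 3 repeatedly to the remainder. Each application lowers $\lim L_n(w)$ by at least $\delta$. After $p\le1/\delta$ applications, the remainder $f_{p+1}$ has $\lim L_n(f_{p+1})\le\delta$, and
$$1=f_1+\dots+f_{p+1}+e,\qquad\lim L_n(e)\le\delta.$$

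Let $\chi_a$ and $v_a$ be the characteristic function and the variance of $S_n(f_a)$. By (B.2),
$$\max_av_a\le3^d\delta+o(1),\qquad\sum_av_a\le1+o(1),\qquad\operatorname{Var}S_n(e)\le\delta+o(1).$$
The α-coefficient between $S_n(f_a)$ and $\sum_{b>a}S_n(f_b)$ tends to zero. Hence, locally uniformly in $t$,
$$\Big|\hat\mu(t)-\prod_a\chi_a(t)\Big|\le|t|\sqrt\delta+o(1).$$
Also $|\chi_a-e^{\chi_a-1}|\le|\chi_a-1|^2/2\le t^4v_a^2/8$. Therefore $\hat\mu(t)$ is within $|t|\sqrt\delta+3^d\delta t^4+o(1)$ of the compound Poisson characteristic function $\exp\sum_a(\chi_a(t)-1)$.

Since $\delta$ is arbitrary, $\mu$ is a weak limit of infinitely divisible laws. It is thus infinitely divisible. ∎

### Proof of Theorem 2

**1. Reduction.** By Kolmogorov's formula,
$$\log\hat\mu(t)=\int(e^{itx}-1-itx)x^{-2}\,K(dx),\qquad K(\mathbb R)\le1.$$
Approximate $K$ by finitely supported measures without an atom at zero, and put the missing mass $1-K(\mathbb R)$ at a point tending to infinity. By a diagonal argument, we may assume that $\mu$ is a centered compound Poisson law of variance one, with rate $\lambda$ and a finitely supported jump law $F$.

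**2. Construction.** Fix a large $x$. Let $\xi=0$ with probability $1-\lambda/m$, and otherwise let $\xi/x$ have law $F$. Choose an integer $H$ with $|\xi|\le H$. Then choose $\delta\in(0,1)$ and an integer $R\ge H$ such that
$$\kappa:=4\delta+H/R\le\tfrac12\min(1,a(H)).$$

On the edges of $\Lambda=\{1,\dots,R\}^2$, let $Y_e$ be conditionally i.i.d. given $\xi$. Their law is $\mathrm{Unif}[-1,1]$ if $\xi\ne0$, and $(1-\delta)\mathrm{Unif}[-1,1]+\delta\,\mathrm{Unif}[-2,2]$ if $\xi=0$. Put
$$X_i=(\operatorname{div}Y)_i+\xi/R^2.$$
Then $|X_i|\le9$ and $\sum_\Lambda X_i=\xi$.

Place $m$ independent copies side by side, center the variables and divide by 18. As $m\to\infty$, the standardized sum converges to $\mu$, and the variance tends to $x^2/18^2$. Since $x$ is arbitrary, it suffices to prove the mixing bound for all large $m$.

**3. Mixing.** Total variation distance is subadditive over independent copies. We may therefore take nonempty $U,V\subset\Lambda$ with $2\le r\le\rho(U,V)<R$. Given $\xi$, the vectors $X_U$ and $X_V$ are independent.

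Send the amount $\xi/R^2$ from each site of $U$ to a fixed site of $V$, along a path of length at most $2R$. The resulting flow $f$ satisfies $X_U=(\operatorname{div}(Y+f))_U$ and $\sum_e|f_e|\le2|U|H/R$. Shifting the uniform variables by $f$ changes their joint law by at most $\sum_e|f_e|/2$. At most $4|U|$ edges touch $U$. Thus every conditional law of $X_U$ given $\xi$ is within $\kappa|U|$ of its law given $\xi=0$. It follows that
$$\phi(\sigma(X_U),\sigma(X_V))\le2\kappa|U|\,\|P(\xi\ne0\mid X_V)\|_\infty.\tag{B.4}$$
For $r<H$, this is at most $|U|a(r)$.

For $r\ge H$, the set $\Lambda\setminus V$ contains $H$ consecutive sites of one row. Let every site of $\Lambda$ send $\xi/(R^2H)$ to each of them, first horizontally and then vertically. This flow satisfies $|f_e|\le1$ and $X_V=(\operatorname{div}(Y+f))_V$. For $\xi\ne0$, the density of $Y+f$ is at most $(2/\delta)^{2R^2}$ times the density of $Y$ given $\xi=0$. Hence, for large $m$,
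$$P(\xi\ne0\mid X_V)\le\frac{\lambda}{m-\lambda}(2/\delta)^{2R^2}\le a(R).$$
So (B.4) is again at most $|U|a(r)$. ∎

## C Appendix: Proofs for Section 4

### C.1 Signed Convolution Roots

For a finite signed measure $\nu$, let $\|\nu\|$ be its total variation norm, and put $\exp(\nu)=\sum_{k\ge0}\nu^{*k}/k!$. Call a probability law $p$ on $\mathbb Z$ *admissible* if $p(q)>0$ for all $q$ and $p=\exp(\nu)$, where
$$\sum_q\nu(q)=0,\qquad|\nu(q)|\le Ce^{-c|q|}\quad\text{for some }C,c>0.$$
The first lemma is a variant of the density theorem of Lindner, Pan and Sato (2018).

**Lemma C.1.** *Every $\mu\in\mathcal P$ is a weak limit of standardized admissible laws.*

**Proof.** Approximate $\mu$ by finitely supported laws on the rationals whose means tend to zero and whose variances tend to one. Any missing variance is supplied by remote atoms of small mass. Standardization removes affine changes, so it suffices to approximate a finitely supported law on $\mathbb Z$, together with its first two moments, up to a shift.

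Let $g$ be its generating function. Replacing $g(z)$ by $g(tz)/g(t)$, for suitable $t$ near one, removes all zeros from the unit circle. A shift makes the winding number of $g$ on that circle zero. Mixing in a small multiple of a two-sided geometric law preserves both properties and makes the law strictly positive. Now $\log g$ is analytic on an annulus around the unit circle, with $\log g(1)=0$. Its Laurent coefficients are real and give $\nu$. ∎

Given an admissible $p=\exp(\nu)$ and constants $K$ and $A$, put $T=A\log m$. Let $\nu_m$ agree with $\nu$ for $0<|q|\le\sqrt T$, vanish for $|q|>\sqrt T$, and have total mass zero. Define
$$\pi_m(q)=K^{-4}e^{-|q|/K}+m^{-1}e^{-|q|/T},\qquad w_m=\frac{\delta_0+(\nu_m+\pi_m)/m}{1+\|\pi_m\|/m}.$$
Thus $w_m$ is a signed measure on $\mathbb Z$ of total mass one.

**Lemma C.2.** *For every sufficiently large $K$ there is an $A$ such that, for all large $m$,*
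$$w_m^{\otimes m}*N\big(0,\,T(I-m^{-1}\mathbf 1\mathbf 1')\big)$$
*is a probability measure on $\mathbb R^m$.*

**Proof.** The measure is carried by the hyperplanes $\sum_jy_j=Q$, $Q\in\mathbb Z$. Fix $y$ on one of them.

A *state* $\omega=(J,B,q)$ consists of disjoint sets $J,B\subset\{1,\dots,m\}$ and a vector $q\in\mathbb Z^m$. We require that $q$ vanish outside $J\cup B$, that $\sum_jq_j=Q$, and that $|q_j|\le\sqrt T$ on $B$. The *residual* of the state is $z=y-q$, and its weight is
$$W(\omega)=\prod_{j\in J}\frac{\pi_m(q_j)}m\prod_{j\in B}\frac{\nu_m(q_j)}m\;\exp\Big(-\frac{\|z\|_2^2}{2T}\Big).$$
The density at $y$ is a positive multiple of $\sum_\omega W(\omega)$. Let $\mathbf P$ be the probability on states proportional to $|W|$, with expectation $\mathbf E$. We show that $\mathbf E\operatorname{sign}W>0$.

Put $\ell=\sum_{j\in B}|q_j|$ and $\operatorname{osc}z=\max_jz_j-\min_jz_j$. Take $K\ge\max(1,12/c)$, $0<\varepsilon\le1/K$ and $A=28/\varepsilon^2$. All estimates below are uniform in $y$ and $Q$. For large $m$ we have $T\ge K$, so $\log\pi_m$ is $(1/K)$-Lipschitz.

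**1. Large residuals are rare.** Suppose that $z_j-z_k>\varepsilon T$, and let $h=\lfloor\varepsilon T/2\rfloor$. Form $\omega'$ by moving $j$ and $k$ into $J$, adding $h$ to $q_j$, and subtracting $h$ from $q_k$. The Gaussian factor is multiplied by at least $e^{h^2/T}$.

At site $j$, the old factor has modulus at most $e^{-|q_j|/T}$, and the new one is at least $m^{-2}e^{-1-|q_j|/T}$. The same holds at $k$. Each $\omega'$ arises from at most $9m^2$ states. Since $h^2/T\sim7\log m$,
$$\mathbf P(\operatorname{osc}z>\varepsilon T)\le9e^2m^6e^{-h^2/T}\to0.\tag{C.1}$$

**2. The size $\ell$ is tight.** Suppose that $J\ne\emptyset$ and $\operatorname{osc}z\le\varepsilon T$, and let $a=\min J$. For $j\in B$, form $\omega'$ by deleting $j$ from $B$ and transferring $q_j$ to site $a$. Since $q_j^2\le T$,
$$|W(\omega)|\le m^{-1}|\nu_m(q_j)|\,e^{1+(\varepsilon+1/K)|q_j|}\,|W(\omega')|.$$
The triple $(\omega',j,q_j)$ determines $\omega$. Multiplying by $|q_j|$ and summing gives
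$$\mathbf E[\ell;\ J\ne\emptyset,\ \operatorname{osc}z\le\varepsilon T]\le e\sum_q|q|\,|\nu(q)|\,e^{c|q|/2}<\infty.\tag{C.2}$$

If $J=\emptyset$, move $j$ from $B$ to $J$ and leave $q$ unchanged. The new state determines both $\omega$ and $j$. Therefore
$$\mathbf E[\ell;\ J=\emptyset]\le\sup_q\frac{|q|\,|\nu(q)|}{\pi_m(q)}\le C_1K^4,\tag{C.3}$$
where $C_1$ depends only on $\nu$.

**3. Grouping the states.** For a state with $J\ne\emptyset$, define its *base* by emptying $B$ and transferring $\sum_{j\in B}q_j$ to $a=\min J$. States with the same base form a class, and $z^0$ denotes the residual of the base. The states with $J=\emptyset$ form one further class, for which we put $z^0=y$.

Call a class *regular* if $\operatorname{osc}z^0\le2\varepsilon T$. We have $\operatorname{osc}z^0\le\operatorname{osc}z+2\ell$ and $T\to\infty$. By (C.1)–(C.3), the irregular classes have total $\mathbf P$-probability $o(1)$.

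On a regular class, there is a constant $W_0>0$ such that
$$W=W_0\,e^{\xi}\prod_{j\in B}\frac{\nu_m(q_j)}m,\qquad-\kappa\ell-\ell^2/T\le\xi\le\kappa\ell.\tag{C.4}$$
For $J\ne\emptyset$, this holds with $\kappa=2\varepsilon+1/K$. Indeed, relative to the base, $\log\pi_m(q_a)$ changes by at most $\ell/K$, and the Gaussian exponent changes by
$$\frac1T\sum_{j\in B}q_j(z_j^0-z_a^0)-\frac1{2T}\Big[\sum_{j\in B}q_j^2+\Big(\sum_{j\in B}q_j\Big)^2\Big].$$
For $J=\emptyset$, it holds with $\kappa=2\varepsilon$ and $\xi=\sum_jq_j(y_j-y_1)/T-\|q\|_2^2/(2T)$, because $\sum_jq_j=Q$ is fixed.

Since $\kappa\le c/4$, we have $|e^\xi-1|\le C(\kappa+1/T)e^{c\ell/2}$. Moreover,
$$\sum_{B,\,(q_j)_{j\in B}}e^{c\ell/2}\prod_{j\in B}\frac{|\nu_m(q_j)|}m\le\exp\Big(\sum_q|\nu_m(q)|e^{c|q|/2}\Big)\le C.$$
Hence there is a $C_0\ge1$, depending only on $\nu$, with two properties on every regular class. First, $\sum|W|\le C_0W_0$. Second, replacing $e^\xi$ by one in (C.4) changes $\sum W/W_0$ by at most $C_0(\kappa+1/T)$.

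After this replacement, the sum equals one if $J\ne\emptyset$, because $(q_j)_{j\in B}$ ranges freely and $\nu_m$ has mass zero. If $J=\emptyset$, it equals
$$(\delta_0+\nu_m/m)^{*m}(Q)=p(Q)+o(1).$$

**4. Choice of constants.** Require also that $K\ge12C_0$. For large $m$, every regular class with $J\ne\emptyset$ then satisfies $\sum W\ge\sum|W|/(2C_0)$. Put
$$Q_0=8C_0C_1K^4,\qquad p_0=\min_{|Q|\le Q_0}p(Q)>0,\qquad\varepsilon=\min\{1/K,\ p_0/(8C_0)\}.$$

If $|Q|\le Q_0$, every regular class satisfies $\sum W\ge p_0\sum|W|/(2C_0)$. Thus $\mathbf E\operatorname{sign}W\ge p_0/(2C_0)-o(1)$.

If $|Q|>Q_0$, then $J=\emptyset$ forces $\ell>Q_0$. So $\mathbf P(J=\emptyset)\le1/(8C_0)$ by (C.3), and
$$\mathbf E\operatorname{sign}W\ge\frac7{16C_0}-\frac1{8C_0}-o(1).$$
Both lower bounds are positive for large $m$. ∎

### C.2 Proofs of the Theorem, Corollary and Proposition

### Proof of Theorem 3

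**1. Reduction.** Write $w_m=\delta_0+\vartheta_m/m$, so that $\vartheta_m$ has mass zero. Let $\pi(q)=K^{-4}e^{-|q|/K}$. In the convolution algebra with norm $\sum_q(1+|q|)^2|f(q)|$, we have $\vartheta_m\to\nu+\pi-\|\pi\|\delta_0$. Hence
$$w_m^{*m}\to p_K:=\exp(\nu+\pi-\|\pi\|\delta_0).$$
In the same norm, $p_K\to p$ as $K\to\infty$.

By Lemma C.1 and a diagonal argument, it suffices to obtain the standardized version of $p_K$ as a limit. Fix $p$, $K$ and $A$ as in Lemma C.2. Constants below may depend on them.

**2. Construction.** Choose $\gamma<\theta<\theta'<(d-2)/2$, and let $R\to\infty$ through powers of two. Put
$$k=2^{\lceil R^\theta\rceil},\qquad m=k^d,\qquad T=A\log m,\qquad\tau=C_dTR^{2-d}.$$
Take the cube $\Lambda$ and its cells from Lemma A.1. Then $T$, $\log m$ and $\log|\Lambda|$ are all of order $R^\theta$.

In the $j$-th cell choose a dyadic block $\Lambda_j$ of side $R$, and let $u_j=R^{-d}1_{\Lambda_j}$ and $\bar u=m^{-1}\sum_ju_j$. By Lemma A.1,
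$$T\sum_j\langle u_j-\bar u,t\rangle^2\le T\sum_j(\langle u_j,t\rangle-t_\Lambda)^2\le\tau\mathcal E(t).\tag{C.5}$$
So there is a centered Gaussian vector $\Gamma\in\mathbb R^\Lambda$ with
$$\operatorname{Var}\langle t,\Gamma\rangle=\tau\mathcal E(t)-T\sum_j\langle u_j-\bar u,t\rangle^2.$$

Let $(Y_1,\dots,Y_m)$ have the law in Lemma C.2, independently of $\Gamma$. Set $X=\Gamma+\sum_jY_ju_j$. Then
$$Ee^{\mathrm i\langle t,X\rangle}=e^{-\tau\mathcal E(t)/2}\prod_{j=1}^m\hat w_m(\langle u_j,t\rangle).\tag{C.6}$$
Taking $t$ constant shows that $\sum_iX_i$ has law $w_m^{*m}$.

**3. Mixing: reduction to single shifts.** Let $U,V\subset\Lambda$ be nonempty, with $\rho(U,V)\ge2$. No edge joins $U$ to $V$. If $\rho(U,V)\ge R$, no block meets both sets, so $X_U$ and $X_V$ are independent by (C.6). It therefore suffices to show, for large $R$ and uniformly in $U$ and $V$, that
$$\beta:=\|\mathrm{Law}(X_U,X_V)-\mathrm{Law}(X_U)\otimes\mathrm{Law}(X_V)\|\le\exp(-R^\gamma).\tag{C.7}$$

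Let $G_U$ and $G_V$ be the marginals of the centered Gaussian law with covariance form $\tau\mathcal E$. Let $\vartheta_j^{UV}$, $\vartheta_j^U$ and $\vartheta_j^V$ be the images of $\vartheta_m$ on $\mathbb R^U\times\mathbb R^V$ under
$$q\mapsto q(u_j|_U,u_j|_V),\qquad q\mapsto q(u_j|_U,0),\qquad q\mapsto q(0,u_j|_V).$$
By (C.6), the joint law is $G_U\otimes G_V$ convolved with all the factors $\delta_0+\vartheta_j^{UV}/m$. The product of the marginals has instead the factors $\delta_0+\vartheta_j^U/m$ and $\delta_0+\vartheta_j^V/m$.

Since $\|\vartheta_m\|\le C$, replacing every factor $\delta_0+\eta/m$ by $\exp(\eta/m)$ costs $O(1/m)$ in total. We also have
$$\exp(\eta)-\exp(\eta')=(\eta-\eta')*\int_0^1\exp(x\eta+(1-x)\eta')\,dx.$$
Using that $\vartheta_m$ has mass zero, we obtain
$$\beta\le\frac Cm+C\sum_q|\vartheta_m(q)|\,\Delta(q),\tag{C.8}$$
where
$$\Delta(q)=\Big\|\frac1m\sum_{j\in I}(G_U^{qu_j}-G_U)\otimes(G_V^{qu_j}-G_V)\Big\|.$$
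Here superscripts denote translation, and $I$ indexes the blocks that meet both $U$ and $V$. Clearly $\Delta(q)\le4|I|/m$. This proves (C.7) when $|I|\le\sqrt m$.

**4. Mixing: many blocks are cut.** Suppose that $|I|>\sqrt m$, and let $t$ vanish outside $U$. Each block indexed by $I$ contains a site of $V$, where $t=0$. Lemma A.1 with $R'=1$ therefore gives
$$|I|\,t_\Lambda^2\le C_d\mathcal E(t)=R^{d-2}\tau\mathcal E(t)/T.$$
For large $R$ we have $R^{d-2}\le\sqrt m$. Together with (C.5), this yields
$$\langle u_j,t\rangle^2\le\frac4T\,\tau\mathcal E(t),\qquad\sum_{j\in I}\langle u_j,t\rangle^2\le\frac{4R^{d-2}}T\,\tau\mathcal E(t).$$

The covariance matrix $\Sigma_U$ of $G_U$ is invertible, since $U\ne\Lambda$. For $j,l\in I$, put $a_{jl}=\langle u_j|_U,\Sigma_U^{-1}u_l|_U\rangle$. By duality, the last two inequalities give $|a_{jl}|\le4/T$ and bound the operator norm of $(a_{jl})$ by $4R^{d-2}/T$. Hence
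$$\sum_{j,l}a_{jl}^2\le16mR^{2d}/T^2.$$
The matrix $(b_{jl})$ defined from $V$ obeys the same bounds.

Bound the $L_1$ norm defining $\Delta(q)$ by the $L_2(G_U\otimes G_V)$ norm of the corresponding density. This gives
$$\Delta(q)^2\le\frac1{m^2}\sum_{j,l\in I}(e^{q^2a_{jl}}-1)(e^{q^2b_{jl}}-1)\le\frac{q^4e^{8q^2/T}}{m^2}\sum_{j,l}|a_{jl}b_{jl}|\le\frac{R^{2d}}m\,e^{16q^2/T}.$$
Let $q_*=\sqrt{A/32}\,\log m$. For $|q|\le q_*$, we get $\Delta(q)\le R^dm^{-1/4}$. For the other $q$, use $\Delta(q)\le4$ and
$$\sum_{|q|>q_*}|\vartheta_m(q)|\le Ce^{-q_*/K}+CT/m.$$
Thus (C.8) gives $\beta\le m^{-c'}$ for some $c'>0$ and all large $R$. Since $\log m\asymp R^\theta$ and $\theta>\gamma$, (C.7) follows.

**5. Reduction to bounded variables.** By (C.6), the law of $X_i$ is a Gaussian law of variance at most $2d\tau$, convolved either with $\delta_0$ or with the image of $w_m$ under $q\mapsto qR^{-d}$.

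Put $\lambda=R^{(d-2)/2}$. Then $\tau\lambda^2=C_dT$, and $\lambda R^{-d}\le1/(2T)$ for large $R$. Hence
$$Ee^{\lambda|X_i|}\le2e^{d\tau\lambda^2}\sum_q|w_m(q)|e^{|q|/(2T)}\le e^{CR^\theta}.$$
Let $b=R^{\theta'}/\lambda$, so that $b\to0$. Uniformly in $i$,
$$E[X_i^2;\,|X_i|>b]\le C\exp(CR^\theta-R^{\theta'}/2)=o(|\Lambda|^{-2}).$$
Thus $X_i'=X_i1(|X_i|\le b)$ satisfies $\sum_i(X_i-X_i')\to0$ in $L_2$.

Finally, set $Z_i=(X_i'-EX_i')/(2b)$. These variables have mean zero, are bounded by one, and inherit the mixing bounds of $X$. The variance of their sum is $(\operatorname{Var}p_K+o(1))/(4b^2)$, which tends to infinity. The standardized sum converges to the standardized version of $p_K$. ∎

### Proof of Corollary 1

For $d\ge3$, apply Theorem 3. For $d\le2$, Theorem 1 shows that all limits lie in $\mathcal I$. For $d=2$, Theorem 2 with $a(r)=e^{-r}$ attains all of them.

For $d=1$, approximate $\mu\in\mathcal I$ by laws $\mu_n\in\mathcal I$ of variance one, as in the proof of Theorem 2. Take $n$ i.i.d. variables whose sum has law $\mu_n$, multiply them by $n^{1/4}$, and put $M_n=1$. ∎

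### Proof of Proposition 1

Choose $W_n\Rightarrow\mu$ with mean zero, variance one and $|W_n|\le n$. Independently of $W_n$, let $Y_e$ be i.i.d. on the edges of $D_n$, with density $\cos^2(\pi y/2)$ on $[-1,1]$. Put
$$Z_{i,n}=(\operatorname{div}Y)_i+\sqrt{v_n}\,W_n/n^d.$$
The array is uniformly bounded, and $S_n=\sqrt{v_n}W_n$. Covariances at distance at least two equal $v_nn^{-2d}$. The sum in Assumption 2 is therefore $O(1+v_nn^{2-d})=O(1)$.

Let $\rho(U,V)\ge2$. By symmetry, assume that $|U|\le n^d/2$. The function $g=1_U-(|U|/|U^c|)1_{U^c}$ has sum zero and satisfies $\|g\|_2\le n^{d/2}$. By (A.1) and duality, $g=\operatorname{div}f$ for a flow with $\|f\|_2\le n^{1+d/2}$. On $U$, the field is thus the divergence of $Y+\sqrt{v_n}W_nn^{-d}f$.

Shifting $Y_e$ by $h$ moves the square root of its density by at most $\pi|h|/2$ in $L_2$. Squared Hellinger distance is subadditive over products. Hence the conditional law of $Z_U$ given $W_n$ is within $2|W_n|(v_nn^{2-d})^{1/2}$ of the law of $(\operatorname{div}Y)_U$ in total variation distance.

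Given $W_n$, the vectors $Z_U$ and $Z_V$ are independent. Their α-coefficient is therefore at most $2(v_nn^{2-d})^{1/2}$, which tends to zero. Only rows with $n>r$ contribute to $\bar\alpha_{\infty,\infty}(r)$, so this coefficient tends to zero as $r\to\infty$. ∎
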